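# One Ridge Layer Nearly Matches Every Certified Deep Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, shallow convex-ridge regularizers perform as well as much larger networks that are convex or averaged by construction. Goujon et al. asked whether shallow models are optimal among such methods. We prove near-optimality without assuming any model for the images. Given such a network with $q$ neurons and arbitrary depth, the linear responses of its neurons to noise yield a dictionary of $O(q+d)$ atoms, where $d$ is the number of pixels. At any fixed accuracy, $\ell_1$-synthesis in this dictionary needs only polylogarithmically more Gaussian measurements than the network. For denoising, one ridge layer matches a half-averaged network at every image, within a logarithmic factor, in a loss that dominates the squared error. This layer has to estimate the noise rather than the image. In their usual orientation, ridge regularizers match every convex regularizer up to one pixel, but they can require width $\exp(d^{1/2-o(1)})$.

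## I. Introduction

An image $x\in\mathbb R^d$ is often observed only through noisy linear measurements $y=Hx+n$ with $H\in\mathbb R^{m\times d}$. Since the data rarely determine $x$, one selects a reconstruction

$$\hat x\in\arg\min_z\ \tfrac12\|Hz-y\|^2+R(z).\tag{1}$$

If the regularizer $R$ is convex, this problem can be solved globally. For $H=I$, its solution is the denoiser $\operatorname{prox}_R(y)$.

### A. Learned Priors with Guarantees

Three kinds of learned priors come with convergence guarantees by construction. The shallow kind consists of the convex-ridge regularizers [1], [2]

$$R(x)=\sum_{i=1}^p\psi_i(\langle w_i,x\rangle),\tag{2}$$

whose profiles $\psi_i$ are convex with Lipschitz derivatives. The second kind takes for $R$ a deep input-convex neural network (ICNN) [3], [4]. The third, plug-and-play (PnP) [5], replaces $\operatorname{prox}_R$ by an averaged denoiser $D=\beta N+(1-\beta)\mathrm{Id}$. Here, the network $N$ is made nonexpansive layer by layer or by a semidefinite condition [6].

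Goujon et al. [1] found that a ridge model with a few thousand parameters beats deep models of both other kinds with hundreds of thousands. A later study also reported no significant gain from adding layers to a two-layer ICNN [7]. The conclusion of [1] asks whether small shallow models are already optimal among learnable convex regularizers and provably averaged denoisers.

Existing theory does not decide this. Synthesis norms approximate every norm, but the bound on the number of atoms is exponential in $d$ [8]. Layerwise nonexpansive networks approximate every nonexpansive map, with no control on size [9]. In the other direction, particular convex functions and bodies are known to need large ICNNs or large conic formulations [10]–[12]. We know of no earlier result that compares deep and shallow priors of comparable size on arbitrary images.

### B. Is One Layer Enough?

In all these architectures, the guarantee follows from one elementary inequality per neuron. We show that such a proof can be converted into a dictionary. Our contributions are the following.

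- **Denoising at Every Image:** Each certified half-averaged denoiser is matched by one ridge layer of comparable size, within a logarithmic factor in a loss that we call crosstalk (Theorem IV.1). For the squared error, and for every $\beta$, we obtain polynomial comparisons (Corollary IV.2 and Theorem IV.3).
- **Undersampled Reconstruction:** If a certified prior recovers some images to accuracy $\varepsilon$ from $m$ Gaussian measurements, then $\ell_1$-synthesis in one dictionary of comparable size recovers them to accuracy $O(\varepsilon)$ from $m\varepsilon^{-2}$ measurements, up to logarithms (Theorem V.1).
- **Role of the Orientation:** These shallow models have the form (2) for the conjugate of the regularizer. The form (2) itself matches all convex regularizers in denoising, up to one pixel, if the width is unlimited. At polynomial width, it can be far from optimal (Section VI).

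The bounds do not depend on the depth, the weights, or the training of the network.

Our certificates are modeled on the factorization of slack operators [13], which was linked to ICNNs in [10]. Truncating nonnegative factors and bounding their low-degree parts is the technique behind the lower bounds of [11], [12], and it is related to $K$-convexity [14]. Here, we use it to construct estimators. The distinction in Section VI is the one between analysis and synthesis priors [15].

## II. Deep and Shallow Models

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_K$ for the projection onto $K$, and $C,c>0$ for absolute constants that may change from line to line. A *dictionary* is a matrix $V$ whose columns have norm at most one. We set $\|x\|_V=\inf\{\|a\|_1:Va=x\}$. Throughout, $g\sim\mathcal N(0,I_d)$.

### A. Certificates

A kernel $k(\tau,\tau')$ has *rank at most $r$* if it is a sum of $r$ products $a(\tau)b(\tau')$.

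**Definition II.1.** A closed set $\mathcal G\subset\mathbb R^d\times\mathbb R^d$ is *$(p,r)$-certified* if there are nonnegative Borel kernels $k_1,\dots,k_p$ of rank at most $r$ such that

$$\langle z-z',u-u'\rangle=\sum_{i=1}^pk_i(\tau,\tau')\quad\text{for all }\tau=(z,u),\ \tau'=(z',u')\in\mathcal G.\tag{3}$$

We then write $L=\log(48prd)$.

For a convex regularizer, $\mathcal G_R$ denotes the graph of $\partial R$. For a continuous denoiser, we set

$$\mathcal G_D=\{(D(y),\,y-D(y))\}_y,\qquad\mathcal G_D^{\rm res}=\{(y,\,y-D(y))\}_y.$$

Thus, $\mathcal G_D=\mathcal G_R$ if $D=\operatorname{prox}_R$, and $\mathcal G^{\rm res}_D=\mathcal G_R$ if $D=\mathrm{Id}-\nabla R$. A certificate for $\mathcal G_D$ proves that $D$ is half-averaged, which means $\|\Delta D\|^2\le\langle\Delta y,\Delta D\rangle$. Here and below, $\Delta$ denotes the difference between two evaluations.

An ICNN with $q$ neurons is a function

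$$R(x)=\langle w_0,x\rangle+\sum_{j=1}^qc_j\varphi_j(t_j),\qquad t_j=\langle w_j,x\rangle+b_j+\sum_{k<j}a_{jk}\varphi_k(t_k),$$

where $a_{jk},c_j\ge0$. Each $\varphi_j:\mathbb R\to\mathbb R$ is convex, and it is nondecreasing unless all its incoming weights $a_{jk}$ vanish.

**Proposition II.2.**

(i) For an ICNN with $q$ neurons, $\mathcal G_R$ is $(2q,3)$-certified.

(ii) Let $R(x)=\min_a\sum_{j=1}^q\psi_j(W_jx+B_ja)$, where the $\psi_j:\mathbb R^s\to\mathbb R$ are convex and the minimum is attained. Then, $\mathcal G_R$ is $(2q,s+2)$-certified.

(iii) Let $N$ alternate affine layers of norm at most one with 1-Lipschitz scalar activations, with $q$ hidden neurons in total. Let $D=\beta N+(1-\beta)\mathrm{Id}$. Then, $\mathcal G_D^{\rm res}$ is $(2q+2d,4)$-certified for $0<\beta\le1$, and so is $\mathcal G_D$ for $0<\beta\le1/2$.

*Proof.* (i) Let $u\in\partial R(z)$. Apply the subdifferential sum and chain rules from the last neuron to the first. This gives $\gamma_j\in\partial\varphi_j(t_j)$ such that

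$$u=w_0+\sum_j\mu_j\gamma_jw_j,\qquad\mu_j=c_j+\sum_{k>j}a_{kj}\mu_k\gamma_k\ge0.$$

The admissible choices have a closed graph, so we can select them as Borel functions of $(z,u)$ [16, Ch. 14]. Substitution of the two recursions gives

$$R(z')-R(z)-\langle u,z'-z\rangle=\sum_j\mu_j\big[\varphi_j(t_j')-\varphi_j(t_j)-\gamma_j(t_j'-t_j)\big].$$

Each summand is nonnegative and is a combination of $1$, $t_j'$, and $\varphi_j(t_j')$. Adding the same identity with $\tau$ and $\tau'$ exchanged yields (3).

(ii) At a minimizing $a$, put $t_j=W_jz+B_ja$. There are $\gamma_j\in\partial\psi_j(t_j)$ with $\sum W_j^T\gamma_j=u$ and $\sum B_j^T\gamma_j=0$. The preceding argument applies with $\mu_j=1$ and $\psi_j$ in place of $\varphi_j$.

(iii) We telescope $\|\Delta y\|^2-\|\Delta N\|^2$ through the network. A neuron with input $t$ and output $o$ contributes $(\Delta t)^2-(\Delta o)^2\ge0$, which has rank at most 4. A layer with matrix $A$ and input $v$ contributes $\|(I-A^TA)^{1/2}\Delta v\|^2$. These terms amount to $q+d$ squares, each of rank at most 3. Finally, $u=y-D(y)$ satisfies

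$$\langle\Delta y,\Delta u\rangle=\tfrac\beta2\big(\|\Delta y\|^2-\|\Delta N\|^2\big)+\tfrac1{2\beta}\|\Delta u\|^2$$

and $\langle\Delta D,\Delta u\rangle=\langle\Delta y,\Delta u\rangle-\|\Delta u\|^2$. This adds $d$ squares. ∎

Part (iii) also holds under the neuronwise semidefinite condition of [6]. That condition expresses $\|\Delta y\|^2-\|\Delta N\|^2$ as a sum of $q$ nonnegative terms $\lambda_j\Delta o_j(\Delta t_j-\Delta o_j)$ and at most $q+d$ squares.

### B. Error and Crosstalk

Let $y=x+n$ with $n\sim\mathcal N(0,\sigma^2I)$. We define

$$\operatorname{err}_D(x)=\mathbb E\|D(y)-x\|^2,\qquad\operatorname{ct}_D(x)=\mathbb E\big[\langle x,y-D(y)\rangle+\langle n,D(y)\rangle\big].$$

The *crosstalk* $\operatorname{ct}_D$ adds the signal left in the residual to the noise left in the estimate. Expansion gives

$$\operatorname{ct}_D(x)=\mathbb E\langle n-x,D(y)-x\rangle=\operatorname{err}_D(x)+\mathbb E\langle D(y),y-D(y)\rangle.\tag{4}$$

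In particular, the two losses agree for orthogonal projections.

We call $D$ *centered* if $\mathbb ED(n)=0$. Odd denoisers are centered. Any other denoiser can be centered by subtracting a constant, which preserves its certificate.

**Lemma II.3.** If $D$ is centered and half-averaged, then

$$\operatorname{err}_D(x)\le\operatorname{ct}_D(x)\le\sqrt{(\|x\|^2+\sigma^2d)\operatorname{err}_D(x)}.$$

*Proof.* The upper bound follows from (4) and the Cauchy–Schwarz inequality. For the lower bound, let $b=\mathbb ED(y)-x$. Half-averagedness at the pair $(x+n,n)$ and Jensen's inequality give $\|x+b\|^2\le\langle x,x+b\rangle$, so $\|b\|^2\le-\langle x,b\rangle$. At the pair $(x+n,x+n')$ with independent noises, it gives $\mathbb E\|D(y)-\mathbb ED(y)\|^2\le\mathbb E\langle n,D(y)\rangle$. Add the two inequalities. ∎

### C. Mirrored Ridge Denoisers

Given a dictionary $V$ with $M$ columns, a subspace $E$, and $\lambda>0$, we set

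$$K=\{u\in E^\perp:\|V^Tu\|_\infty\le\lambda\},\qquad S=\mathrm{Id}-\Pi_K.\tag{5}$$

The convex indicator of $K$ is a sum of at most $M+d$ ridges. Its profiles are indicators of intervals, which are limits of profiles whose derivatives are two-knot linear splines. Thus, $S$ estimates the *noise* with a ridge regularizer and subtracts it. We call $S$ a *mirrored ridge denoiser*. It is odd and half-averaged. For $E=\{0\}$, it is the proximal operator of the synthesis regularizer $\lambda\|\cdot\|_V$.

The next bound is a variant of the standard slow rate for the lasso [17].

**Lemma II.4.** Let $L\ge\log(48Md)$ and $\lambda=4\sigma\sqrt L$. For all $x$, $a$, and $e\in E$,

$$\operatorname{ct}_S(x)\le\|x-Va-e\|^2+2\lambda\|a\|_1+(\dim E+1)\sigma^2.$$

*Proof.* Let $f$ be the support function of $K$. Put $z=Va+e$, $\hat x=S(y)$, and $u=y-\hat x$. Then, $\langle u,\hat x\rangle=f(\hat x)$ and $\langle u,z\rangle\le\lambda\|a\|_1$. Hence,

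$$f(\hat x)-\lambda\|a\|_1\le\langle u,\hat x-z\rangle=\tfrac12\big(\|x-z\|^2-\|\hat x-x\|^2-\|\hat x-z\|^2\big)+\langle n,\hat x-z\rangle.$$

Let $n_1=\Pi_{E^\perp}n$ if this vector lies in $K/2$, and $n_1=0$ otherwise. The second case has probability at most $2Me^{-2L}\le1/(3d^2)$. Since $\mathbb E\|n\|^4\le3d^2\sigma^4$, we get $\mathbb E\|n-n_1\|^2\le(\dim E+1)\sigma^2$. Moreover, $\mathbb En_1=0$ and

$$\langle n,\hat x-z\rangle\le\tfrac12f(\hat x)-\langle n_1,z\rangle+\tfrac12\|n-n_1\|^2+\tfrac12\|\hat x-z\|^2.$$

Combine the two displays and take expectations. By (4), $\operatorname{ct}_S(x)=\mathbb E[\|\hat x-x\|^2+f(\hat x)]$, and the claim follows. ∎

## III. From a Certificate to a Dictionary

We let $\tau'$ in (3) depend on Gaussian noise and regress each kernel linearly on that noise. The regression vectors are the atoms. Since the kernels are nonnegative, they cannot cancel, and this bounds the coefficients in $\ell_1$.

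**Lemma III.1.** Let $(F_\tau)$ be a family of integrable functions of $g$ with $F_\tau=\sum_{i=1}^pF_{i,\tau}$. Assume that the $F_{i,\tau}$ are measurable and nonnegative and that, for each $i$, they span a space of dimension at most $r$. Then, there are a linear map $\Gamma$ from integrable functions to $\mathbb R^d$ and a dictionary $V$ with $pr$ columns such that

(a) $\Gamma1=0$ and $\Gamma\langle a,g\rangle=a$ for all $a\in\mathbb R^d$;

(b) for every square-integrable $\xi(g)\in\mathbb R^d$, the matrix $\Gamma_\xi:a\mapsto\Gamma\langle a,\xi\rangle$ satisfies $\|\Gamma_\xi\|_F^2\le2\,\mathbb E\|\xi\|^2$;

(c) $\|\Gamma F_\tau\|_V\le4r\sqrt L\ \mathbb EF_\tau$ for every $\tau$.

*Proof.* By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. We choose such a basis for each of the $p$ spaces, with the norm $\mathbb E|\cdot|$. This gives at most $pr$ functions $f_j$ with $\mathbb E|f_j|=1$ and expansions

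$$F_\tau=\sum_ja_j(\tau)f_j,\qquad\sum_j|a_j(\tau)|\le r\sum_i\mathbb E|F_{i,\tau}|=r\,\mathbb EF_\tau.\tag{6}$$

Add $f_0=\|g\|^2/d$ to the list. Let $\Omega$ be the event that $|f_j(\pm g)|\le48pr$ for all $j$ and both signs. It is bounded and symmetric, and Markov's inequality gives $\mathbb P(\Omega^c)\le1/12$. For a unit vector $\theta$, we have $\mathbb E[\langle\theta,g\rangle^21_{\Omega^c}]\le\sqrt{3/12}$. Therefore, $\Sigma=\mathbb E[gg^T1_\Omega]\succeq I/2$. Define

$$\Gamma f=\Sigma^{-1}\mathbb E[f\,g\,1_\Omega].$$

Property (a) is immediate. The coordinates of $\Sigma^{-1/2}g1_\Omega$ are orthonormal, so Bessel's inequality gives (b). For $t=\sqrt{2L}$ and a unit vector $\theta$,

$$\mathbb E\big[|f_j|1_\Omega|\langle\theta,g\rangle|\big]\le t+48pr\,\mathbb E(|\langle\theta,g\rangle|-t)_+\le t+48pr\,e^{-t^2/2}\le2\sqrt L.\tag{7}$$

Hence, the vectors $\Gamma f_j/(4\sqrt L)$ with $j\ge1$, padded with zeros if needed, form a dictionary. Now, (6) gives (c). ∎

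We also need to invert a matrix outside a small subspace.

**Lemma III.2.** For $Q\in\mathbb R^{d\times d}$, there are a matrix $B$ with $\|B\|\le2$ and a subspace $E$ with $\dim E\le4\|Q\|_F^2$ such that $B(I+Q)h-h\in E$ for all $h$.

*Proof.* Split $Q=Q_1+Q_2$, where $Q_1$ carries the singular values above $1/2$. Take $B=(I+Q_2)^{-1}$ and $E=\operatorname{ran}(BQ_1)$. ∎

If $V$ is a dictionary, so is $BV/2$, and $\|Bv\|_{BV/2}\le2\|v\|_V$.

## IV. Denoising

### A. Half-Averaged Denoisers

The first theorem covers the proximal operators of all ICNNs. It also covers layerwise constrained denoisers with $\beta=1/2$, which is the value used in [1].

**Theorem IV.1.** Let $D$ be centered at noise level $\sigma>0$, and let $\mathcal G_D$ be $(p,r)$-certified. Then, there is a mirrored ridge denoiser $S$ with at most $pr+d$ ridges such that, for every $x\in\mathbb R^d$,

$$\operatorname{err}_S(x)\le\operatorname{ct}_S(x)\le64\,rL\,\big(\operatorname{ct}_D(x)+3\operatorname{ct}_D(0)\big)+\sigma^2.$$

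The construction of $S$ uses only the response of the network to pure noise.

*Proof.* The first inequality is Lemma II.3. For the second, let $Z=D(\sigma g)$ and $P(x)=\operatorname{ct}_D(x)-\operatorname{err}_D(x)$. For $y\in\mathbb R^d$, write $z=D(y)$ and $u=y-z$, and set

$$F_y(g)=\langle z-Z,\,u-\sigma g+Z\rangle=\langle z,u\rangle-\sigma\langle z,g\rangle+\langle z-u,Z\rangle+\langle Z,\sigma g-Z\rangle.$$

By (3), Lemma III.1 applies to this family. Put $Q=-\Gamma_Z/\sigma$, so that $\|Q\|_F^2\le2\operatorname{err}_D(0)/\sigma^2$. Since $\mathbb EZ=0$, we obtain from (4) that

$$\mathbb E_gF_y=\langle z,u\rangle+P(0),\qquad\Gamma F_y=v_0-\sigma\big(z+Q(z-u)\big),$$

where $v_0$ does not depend on $y$.

Now, we average over $y=x+n$. With $b=\mathbb ED(y)-x$, we have $\mathbb Ez=x+b$, $\mathbb Eu=-b$, and $\mathbb E\langle z,u\rangle=P(x)$. Put $v=(I+Q)(x+2b)-b$. Lemma III.1(c) and Jensen's inequality give

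$$\|v_0-\sigma v\|_V\le4r\sqrt L\,\big(P(x)+P(0)\big).$$

For $x=0$, we have $v=0$, so this inequality also bounds $\|v_0\|_V$. Consequently,

$$\sigma\|v\|_V\le4r\sqrt L\,\big(P(x)+3P(0)\big).$$

Take $B$ and $E$ from Lemma III.2. They do not depend on $x$, and $\dim E\le8\operatorname{err}_D(0)/\sigma^2$. For some $e\in E$,

$$x=Bv+e+(B-2I)b,$$

and the last term has squared norm at most $16\operatorname{err}_D(x)$. Let $S$ be given by (5) with the dictionary $BV/2$, this subspace $E$, and $\lambda=4\sigma\sqrt L$. Lemma II.4 yields

$$\operatorname{ct}_S(x)\le16\operatorname{err}_D(x)+64rL\big(P(x)+3P(0)\big)+8\operatorname{err}_D(0)+\sigma^2.$$

The claim follows from $\operatorname{ct}_D=\operatorname{err}_D+P$. ∎

**Corollary IV.2.** Let $0\in\mathcal X\subset[-1,1]^d$ and $\sigma\le1$. Suppose that $\mathcal G_D$ is $(p,r)$-certified and that $\operatorname{err}_D\le\delta d$ on $\mathcal X$. Then, a mirrored ridge denoiser with at most $pr+d$ ridges satisfies $\operatorname{err}_S\le CrL\sqrt\delta\,d+\sigma^2$ on $\mathcal X$.

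*Proof.* After centering, the error of $D$ on $\mathcal X$ is at most $4\delta d$. Apply Lemma II.3 and Theorem IV.1. ∎

### B. General Averaged and Gradient-Step Denoisers

For $\beta>1/2$, and for $D=\mathrm{Id}-\nabla R$ with a smooth ICNN $R$, we only have a certificate for $\mathcal G_D^{\rm res}$. In this case, we freeze part of the noise and regress on the rest.

**Theorem IV.3.** Let $\mathcal G_D^{\rm res}$ be $(p,r)$-certified and let $\sigma,\delta\in(0,1]$. Let $X$ be any random image with $\mathbb E\|X\|^2\le d$ and $\mathbb E\operatorname{err}_D(X)\le\delta d$. Then, a mirrored ridge denoiser with at most $pr+d$ ridges satisfies

$$\mathbb E\operatorname{err}_S(X)\le CrL\,\delta^{1/4}d+2\sigma^2.$$

*Proof.* Let $s=\delta^{1/4}$. If $\sigma\le s$, take $E=\mathbb R^d$, so that $S=\mathrm{Id}$. Otherwise, split the noise into independent Gaussian parts $n_0+sg'$, where $g'$ is standard. Put $\eta(x,g')=D(x+n_0+sg')-x$. By Markov's inequality, we can fix $x_0$ and $n_0$ such that

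$$\|x_0\|^2\le4d,\qquad\mathbb E\|\eta(x_0,g')\|^2\le4\delta d,\qquad\mathbb E\|\eta(X,g')\|^2\le4\delta d.$$

Let $\xi=\eta(x_0,g)$ and $h=x-x_0$. Equation (3) at the inputs $x+n_0+sg'$ and $x_0+n_0+sg$ shows that Lemma III.1 applies to

$$F_{x,g'}(g)=\langle h+sg'-sg,\ sg'-sg+\xi-\eta(x,g')\rangle.$$

By the Cauchy–Schwarz inequality, its mean over $X$, $g$, and $g'$ is at most $2s^2d+4(3+\sqrt2)\sqrt\delta\,d\le20s^2d$.

Put $Q=-\Gamma_\xi/s$ and $b(x)=\mathbb E_{g'}\eta(x,g')$. Then, $\|Q\|_F^2\le8s^2d$ and $\mathbb E_{g'}\Gamma F_{x,g'}=-s\,v(x)$, where

$$v(x)=(I+Q)h-b(x)-v_0$$

for a fixed vector $v_0$. Therefore, $\mathbb E\|v(X)\|_V\le80r\sqrt L\,sd$.

Take $B$ and $E$ from Lemma III.2, and add the vector $x_0+Bv_0$ to $E$. Then, $x-Bv(x)-Bb(x)\in E$ and $\dim E\le32s^2d+1$. Also, $\mathbb E\|Bb(X)\|^2\le16\delta d$. Lemmas II.3 and II.4, with the dictionary $BV/2$, complete the proof. ∎

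In particular, if certified networks of polynomial size attain a per-pixel error $d^{-\Omega(1)}$ on a sequence of such image distributions, then so does one ridge layer of polynomial size.

## V. Undersampled Reconstruction

Let $H\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. We say that $\mathcal G$ *recovers $x$ from $m$ measurements with accuracy $\varepsilon$* if, with probability at least $1/2$, there is a pair $(z,u)\in\mathcal G$ with

$$u\in\operatorname{ran}(H^T)\setminus\{0\},\qquad\|z-x\|\le\varepsilon,\qquad\|H(z-x)\|\le1.\tag{8}$$

The first condition holds, with $u$ a positive multiple of $H^T(y-Hz)$, for each of the following reconstructions $z$ whenever $H^T(y-Hz)\ne0$:

- minimizers of (1) with any positive multiple of $R$, for $\mathcal G=\mathcal G_R$;
- fixed points of forward-backward PnP, for $\mathcal G=\mathcal G_D$;
- equilibria of regularization by denoising [18], for $\mathcal G=\mathcal G_D^{\rm res}$.

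It also holds for a minimizer of a finite $R$ subject to $Hz=y$, unless $z$ minimizes $R$ globally. The requirement $u\neq0$ rules out an inactive prior such as $R=0$. Parameters may be tuned separately for each image and each $H$.

**Theorem V.1.** Let $\mathcal G$ be $(p,r)$-certified and $\varepsilon\in(0,1]$. Let $\mathcal X$ be the set of all $x$ with $\|x\|\le1$ that $\mathcal G$ recovers from $m$ measurements with accuracy $\varepsilon$. Then, there is a dictionary $V$ with at most $pr+d$ columns that has the following properties.

(i) For every $x\in\mathcal X$, there is $a$ with $\|x-Va\|\le C\varepsilon$ and $\|a\|_1\le\rho:=CrL\sqrt m$.

(ii) Let $H'$ be a Gaussian matrix as above with

$$m'\ge r^2L^3\,m/\varepsilon^2$$

rows, and let $x\in\mathcal X$. With probability at least $0.9$, whenever $\|y-H'x\|\le\varepsilon$, every minimizer $\hat a$ of $\frac12\|H'Va-y\|^2+\frac{\varepsilon^2}{\rho}\|a\|_1$ satisfies $\|V\hat a-x\|\le C\varepsilon$.

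Unlike in denoising, the vectors $u$ in (8) are not driven by a Gaussian input, and their size is unknown. The first two steps of the proof address these difficulties.

*Proof.* For (i), we may replace $\mathcal X$ by a finite $\varepsilon$-net of itself. If $d\le C_0m$, then $V=I$ suffices. We may therefore assume that $d/m$ exceeds a large constant $C_0$. The standard bound on the least singular value [19, Thm. 4.6.1] then gives, with probability at least $0.99$,

$$\|\nu\|\le2\sqrt{m/d}\,\|H^T\nu\|\quad\text{for all }\nu\in\mathbb R^m.\tag{9}$$

*Step 1: a common scale.* Let $\pi_x^+(t)$ and $\pi_x^-(t)$ be the probabilities that (8) has a solution with $\|u\|\ge t$ and with $\|u\|\le t$, respectively. These events are $\sigma$-compact, hence measurable. We have $\pi_x^+(t)+\pi_x^-(t)\ge1/2$. Moreover, $\pi_x^+(t)\ge1/4$ for small $t$, and $\pi_x^-(t)\ge1/4$ for large $t$.

Start from a small $t$ and double it as long as some $x$ has $\pi_x^-(2t)<1/4$. Each doubling preserves the existence of an image with $\pi^+_x(t)\ge1/4$. Since $\mathcal X$ is finite, the process stops. Rescaling all $u$ by a common positive factor preserves the certificate, so we may assume that it stops at $t=\sqrt d$. Thus, for some $x_0\in\mathcal X$,

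$$\pi^+_{x_0}(\sqrt d)\ge\tfrac14,\qquad\pi_x^-(2\sqrt d)\ge\tfrac14\quad\text{for all }x\in\mathcal X.\tag{10}$$

*Step 2: coupling to Gaussian noise.* Write $\theta'=\sqrt d/\|u'\|$. Let $\mathcal T$ consist of the pairs $(z',u')\in\mathcal G$ with

$$\|u'\|\ge\sqrt d,\qquad\|z'-x_0\|\le\varepsilon,\qquad|\langle\theta'u',z'-x_0\rangle|\le2\sqrt m,$$

and let $\mathcal U$ be the set of the corresponding vectors $\theta'u'$. By (8)–(10), $\operatorname{ran}(H^T)$ meets $\mathcal U$ with probability at least $1/5$.

Draw a uniform point on the sphere of radius $\sqrt d$ in $\operatorname{ran}(H^T)$. By the volumetric covering bound, it falls within distance one of any given point of that sphere with probability at least $(3\sqrt d)^{-m}$. Unconditionally, it has the law of $\sqrt d\,g/\|g\|$. The norm of $g$ is independent of its direction, and it lies within $2$ of $\sqrt d$ with probability at least $1/2$. Hence,

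$$\mathbb P\big(\operatorname{dist}(g,\mathcal U)\le3\big)\ge\tfrac1{10}(3\sqrt d)^{-m}.$$

Gaussian concentration for the 1-Lipschitz function $\operatorname{dist}(\cdot,\mathcal U)$ now gives $\mathbb E\operatorname{dist}(g,\mathcal U)^2\le CmL$.

Fix a sequence in $\mathcal T$ whose image is dense in $\mathcal U$. For each $g$, let $(z',u')$ be its first term with $\|\theta'u'-g\|\le\operatorname{dist}(g,\mathcal U)+1$. Then, $\xi=\theta'u'-g$ and $\zeta=z'-x_0$ are measurable functions of $g$, and

$$0<\theta'\le1,\qquad\|\zeta\|\le\varepsilon,\qquad|\langle\zeta,g+\xi\rangle|\le2\sqrt m,\qquad\mathbb E\|\xi\|^2\le CmL.$$

*Step 3: regression.* For $\tau=(z,u)\in\mathcal G$ and $h=z-x_0$, set

$$F_\tau(g)=\theta'\langle z-z',u-u'\rangle=\theta'\langle h,u\rangle-\langle u,\theta'\zeta\rangle-\langle h,g+\xi\rangle+\langle\zeta,g+\xi\rangle.$$

Multiplication by $\theta'$ preserves the signs and ranks in (3). Hence, Lemma III.1 provides $\Gamma$ and a dictionary $V_0$. Put $Q=\Gamma_\xi$, $J=\Gamma_{\theta'\zeta}$, and $\omega=\mathbb E[\theta'\zeta]$. Then,

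$$\Gamma F_\tau=\langle h,u\rangle\,\Gamma\theta'-Ju-(I+Q)h+\Gamma\langle\zeta,g+\xi\rangle,\tag{11}$$

$$\mathbb EF_\tau\le|\langle h,u\rangle|+|\langle\omega,u\rangle|+C\|h\|\sqrt{mL}+2\sqrt m.\tag{12}$$

We have $\|Q\|_F^2\le CmL$ and $\|J\|_F^2\le2\varepsilon^2$. Split $J=J_1+J_2$, where $J_1$ carries the $m$ largest singular values. Then, $\|J_2\|\le\varepsilon\sqrt{2/m}$.

Take $B$ and $E$ from Lemma III.2 for $Q$. Enlarge $E$ by $\operatorname{ran}(BJ_1)$ and by the vectors $x_0$, $B\Gamma\theta'$, and $B\Gamma\langle\zeta,g+\xi\rangle$. We still have $\dim E\le CmL$, and (11) gives

$$z+B\Gamma F_\tau+BJ_2u\in E\quad\text{for all }\tau\in\mathcal G.\tag{13}$$

All these objects are deterministic.

*Step 4: sparse approximation.* Fix $x\in\mathcal X$. We have $\mathbb E\|H(x-x_0)\|\le2$ and $\mathbb E\|H\omega\|\le1$. Chevet's inequality [19, Thm. 8.7.1] gives

$$\mathbb E\|J_2H^T\|\le C\big(\|J_2\|_F/\sqrt m+\|J_2\|\big)\le C\varepsilon/\sqrt m.$$

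With probability at least $0.96$, (9) holds and these three norms are at most $100$ times the stated bounds. By (10), some such $H$ also admits a solution $\tau=(z,u)$ of (8) with $\|u\|\le2\sqrt d$.

For this solution, $u=H^T\nu$ with $\|\nu\|\le4\sqrt m$, while $\|h\|\le3$ and $\|Hh\|\le C$. Therefore, $\|J_2u\|\le C\varepsilon$, and (12) gives $\mathbb EF_\tau\le C\sqrt{mL}$. By (13) and Lemma III.1(c),

$$\|\Pi_{E^\perp}(x+B\Gamma F_\tau)\|\le C\varepsilon,\qquad\|\Gamma F_\tau\|_{V_0}\le CrL\sqrt m.$$

Let $V$ consist of the columns of $\Pi_{E^\perp}BV_0/2$ and an orthonormal basis of $E$. The coefficients of $\Pi_Ex$ in this basis have $\ell_1$ norm at most $\sqrt{\dim E}$. This proves (i).

*Step 5: recovery.* Take $a$ from (i). With probability at least $0.95$, we have $\|H'(x-Va)\|\le C\varepsilon$. The objective at $a$ is then at most $C\varepsilon^2$, so

$$\|\hat a-a\|_1\le C\rho,\qquad\|H'V(\hat a-a)\|\le C\varepsilon.$$

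For $T=\{w:\|w\|_V\le C\rho\}$, the matrix deviation inequality [19, Thm. 9.1.1] states that

$$\mathbb E\sup_{w\in T}\big|\|H'w\|-\|w\|\big|\le\frac C{\sqrt{m'}}\,\mathbb E\sup_{w\in T}|\langle g,w\rangle|.$$

The right-hand side is at most $C\rho\sqrt{L/m'}\le C\varepsilon$. Markov's inequality completes the proof of (ii). ∎

**Remark V.2.** Convexity alone does not suffice. The nuclear norm recovers $k\times k$ matrices of rank one from $O(k)$ measurements [20]. Let $x=ab^T/k$ with independent random sign vectors $a$ and $b$. The Hanson–Wright inequality gives $\mathbb E\|V^Tx\|_\infty\le CL/k$. For a small constant $\varepsilon$, part (i) therefore forces $\rho\ge ck/L$, that is, $rL^2\ge c\sqrt k$. Thus, the nuclear norm has no small certificate of bounded rank, in line with [11], [12].

## VI. Ridge Regularizers in Their Usual Orientation

### A. Unlimited Width

A ridge regularizer can give up one pixel and use it to store the value of another regularizer. A flattened epigraph in one additional dimension is also used in [9] to approximate proximal operators. Let $\Pi$ set the last pixel to zero.

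**Proposition VI.1.** Let $d\ge2$, let $f$ be proper, lower semicontinuous, and convex, let $\mathcal Y\subset\mathbb R^d$ be compact, and let $\delta>0$. There is $R$ of the form (2), with each $\psi_i'$ a linear spline with at most two knots, such that $\|\operatorname{prox}_R(y)-\Pi\operatorname{prox}_f(\Pi y)\|\le\delta$ on $\mathcal Y$. In particular, for all $x\in\mathbb R^d$ and $y\in\mathcal Y$,

$$\|\operatorname{prox}_R(y)-x\|\le\|\operatorname{prox}_f(y)-x\|+|x_d|+|y_d|+\delta.$$

*Proof.* We use two facts. Proximal operators of convex functions are exactly the nonexpansive gradients of convex functions [21]. Epi-convergence of proper closed convex functions implies locally uniform convergence of their proximal operators [16, Thms. 12.32 and 12.35].

By the first fact, the first $d-1$ components of $\operatorname{prox}_f(y',0)$ equal $\operatorname{prox}_\phi(y')$ for some convex $\phi$. By the second, we may assume that $\phi=\max_j\ell_j$ for finitely many affine functions $\ell_j$. After adding a constant, we have $\phi(\operatorname{prox}_\phi(y'))\ge1$ for all $(y',y_d)\in\mathcal Y$.

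Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min(t_+,1)$. Then, $\chi(t)\ge t-1/2$, with equality for $t\ge1$. Hence, $\operatorname{prox}_{\chi\circ\phi}(y')=\operatorname{prox}_\phi(y')$ at these points. Consider the ridge regularizers

$$R_\eta(x',s)=\chi(s/\eta)+\frac1\eta\sum_j\big(\ell_j(x')-s/\eta\big)_+^2.$$

We have $R_\eta(x',\eta\phi(x'))=\chi(\phi(x'))$. Conversely, suppose that $(x'_\eta,s_\eta)\to(x',s)$ as $\eta\to0$ and that $R_\eta(x'_\eta,s_\eta)$ stays bounded. Then, $s_\eta/\eta$ is bounded above and is at least $\phi(x'_\eta)-O(\sqrt\eta)$. Thus, $s=0$ and $\liminf R_\eta(x'_\eta,s_\eta)\ge\chi(\phi(x'))$.

It follows that $R_\eta$ epi-converges to the function that equals $\chi(\phi(x'))$ for $s=0$ and $+\infty$ elsewhere. Its proximal operator on $\mathcal Y$ is $(\operatorname{prox}_\phi(y'),0)$, which proves the first claim. The second follows from the nonexpansiveness of $\operatorname{prox}_f$. ∎

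### B. Limited Width

The next result shows that the mirrored form in Section IV cannot be replaced by (2).

**Proposition VI.2.** Let $\sigma=1$ and let $d$ be large. There is a random image $X\in\{\pm1\}^d$ for which a mirrored ridge denoiser with $d^2$ ridges has mean error at most $C\sqrt{d\log d}$, whereas every $R$ of the form (2) satisfies

$$\mathbb E\operatorname{err}_{\operatorname{prox}_R}(X)\ge\frac{c\,d}{\log d\,\log(2p)}.$$

*Proof.* Draw $d^2$ independent sign vectors $x_j$, and let $X$ be uniform on the $\pm x_j$. The upper bound follows from Lemmas II.3 and II.4 with the atoms $x_j/\sqrt d$.

By [19, Thm. 4.6.1] and a union bound, we can fix the $x_j$ such that $\|\mathbb EXX^T-I\|\le Cd^{-1/2}$ and any $d$ of them form a matrix of norm at most $t\sqrt d$, where $t=C\sqrt{\log d}$. For a unit vector $\theta$, the $d$ largest values $|\langle\theta,x_j\rangle|$ then have mean at most $t$. Hence,

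$$\mathbb E(|\langle\theta,X\rangle|-t)_+\le t/d.\tag{14}$$

Let $Z=\operatorname{prox}_R(X+g)$, $\zeta_i=\langle w_i,Z\rangle$, and $\eta_i=\psi_i'(\zeta_i)$. Then, $U=X+g-Z=\sum_i\eta_iw_i$. Let $\Delta$ denote the difference of two independent copies. We claim that

$$\mathbb E|\Delta\zeta_i|\ \mathbb E|\Delta\eta_i|\le2\,\mathbb E[\Delta\zeta_i\Delta\eta_i].\tag{15}$$

Indeed, represent $\zeta_i$ and $\eta_i$ as nondecreasing functions of one uniform variable on $(0,1)$, and shift them to vanish at $1/2$. With probability $1/2$, the two copies of this variable lie on opposite sides of $1/2$. Given their sides, Chebyshev's association inequality bounds the mean of $\Delta\zeta_i\Delta\eta_i$ from below by $4\,\mathbb E|\zeta_i|\,\mathbb E|\eta_i|\ge\mathbb E|\Delta\zeta_i|\,\mathbb E|\Delta\eta_i|$. The product is always nonnegative, so (15) follows.

Fix a small absolute constant $\kappa$ and write $\mathbb E\|Z-X\|^2=\delta d$. We may assume that $\delta\le\kappa$. Markov's inequality and an Auerbach basis of $\{\langle w,\Delta Z\rangle\}_w$ give an event $\Omega$ of probability at least $1-2\kappa$ on which, for all $i$,

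$$|\Delta\eta_i|\le\frac p\kappa\,\mathbb E|\Delta\eta_i|,\qquad|\Delta\zeta_i|\le\frac d\kappa\,\mathbb E|\Delta\zeta_i|.$$

Set $A=\mathbb E[1_\Omega\,\Delta Z\,\Delta X^T]$ and $A'=\mathbb E[1_\Omega\,\Delta U\,\Delta g^T]$. By Bessel's inequality, replacing $Z$ by $X$ and $U$ by $g$ changes these matrices by at most $C\sqrt{\delta d}$ in Frobenius norm. Removing $1_\Omega$ then changes them by at most $C\sqrt{\kappa d}$. For $A$, the removed part is positive semidefinite with norm at most $3$ and trace at most $8\kappa d$. For $A'$, it has norm at most $C\sqrt\kappa$.

Thus, both matrices lie within $C\sqrt{\kappa d}$ of $2I$, and $\operatorname{tr}(A^TA')\ge d$ for small $\kappa$. On the other hand, the truncation argument (7), together with (14) and (15), yields

$$\operatorname{tr}(A^TA')=\sum_i\big\langle\mathbb E[1_\Omega\Delta\zeta_i\Delta X],\,\mathbb E[1_\Omega\Delta\eta_i\Delta g]\big\rangle\le C\sqrt{\log d\,\log(2p)}\ \mathbb E\langle\Delta Z,\Delta U\rangle.$$

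Since $\mathbb E\langle\Delta X,\Delta g\rangle=0$, we have $\mathbb E\langle\Delta Z,\Delta U\rangle\le C\sqrt\delta\,d$. The lower bound on $\delta$ follows. ∎

## VII. Conclusion

For priors whose convexity or averagedness is established neuron by neuron, we have answered the question of [1] affirmatively, up to the losses stated in Theorems IV.1, IV.3, and V.1. The images that such a network reconstructs are approximately sparse in a dictionary of comparable size, and one mirrored ridge layer exploits this sparsity. At fixed accuracy, a polynomial saving in Gaussian measurements over sparse coding therefore requires either a superpolynomial network or a different kind of guarantee, such as the spectral one of the nuclear norm.

These results concern scaling with dimension and size, and their constants are too large to predict differences of a fraction of a decibel. The dictionaries need not be convolutional. We do not know whether the exponents $1/2$ and $1/4$ for the squared error, or the factor $\varepsilon^{-2}$ in the number of measurements, can be improved. An analogue of Theorem V.1 for Fourier or tomographic sampling also remains open.
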